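# Observing Separately: Obstruction Size and the Complexity of Decentralized Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

The parts of an explanation may have to be chosen by observers who see different things and cannot communicate. We study when their observations suffice. Possible contexts and valid explanations are both given by primitive positive formulas over a fixed finite constraint language on a finite domain, with equality and constants. The number of observers is part of the input. If the language has a near-unanimity polymorphism, every failure is witnessed by polynomially many contexts. For every other language, the smallest witness can be exponentially large. Each language falls into one of four classes, in which sufficiency is respectively in P, coNP-complete, PSPACE-hard and in EXP, or NEXP-complete. Budgeted observation selection is NP-complete in the first class, $\Sigma_2^P$-complete in the second, and obeys the same bounds as sufficiency in the other two. The central lower bound concerns linear equations over any fixed prime field. Although contexts, observations, and requirements are all linear, sufficiency is PSPACE-complete, and valid policies may need arbitrarily high degree.

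## 1 Introduction

Yang [2026] asks which source variables a reasoner must observe in order to commit to one abductive explanation for all contexts that produce the same report. In that model, every hypothesis is chosen from the same report. In a distributed system, each component chooses its own hypotheses from its own sensors, and the choices must still fit together.

Consider two alarms, each of which sounds at every critical fault and never sounds without some fault. One operator must declare every critical fault. A second must order a repair whenever a fault is declared, but never when there is no fault. If both hear the same alarm, they can follow it. If they hear different alarms, no policy works, although each is as well informed about the fault as before. Sufficiency now depends on what each observer can infer about the others.

We ask which kinds of background knowledge keep such failures small and easy to detect. We consider every finite constraint language on a finite domain that contains equality and constants. The same language describes contexts and valid explanations, and any number of observers is allowed. An *obstruction* is a set of contexts on which no joint policy is valid. We prove that polynomial-size obstructions always exist exactly when the language has a near-unanimity polymorphism. For all other languages, some instances have only exponentially large obstructions. This dichotomy is unconditional.

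The same boundary separates coNP from PSPACE-hardness. With near-unanimity, sufficiency is in P if the language also has Hagemann–Mitschke polymorphisms, and it is coNP-complete otherwise. Without near-unanimity, it is PSPACE-hard and in EXP if the language has a weak near-unanimity polymorphism, and it is NEXP-complete otherwise. Unless $\mathrm P=\mathrm{NP}$, this identifies all polynomial cases. We obtain a parallel classification for selecting observations within a budget.

The least expected case is linear algebra. Over a fixed prime field, Gaussian elimination decides whether a linear policy exists, and under a shared observation it suffices to compare pairs of contexts. With separate observations, we show that a linear specification can force a policy to satisfy a system of partial differential equations that simulates a polynomial-space machine. The reason is a rigidity property of operators that preserve periods of functions over a finite field. The result also determines the complexity of local conversion between arbitrary linear secret-sharing schemes over a fixed prime field.

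## 2 Background and Related Work

For a shared observation, Yang [2026] characterizes sufficiency by minimal families of contexts with no common explanation. With circuit-defined contexts, that paper proves $\Pi_3^P$-completeness of sufficiency and $\Sigma_4^P$-completeness of selection. Separate observations give a team decision problem. Tabulated team problems are NP-complete [Tsitsiklis and Athans, 1985], and Witsenhausen [1968] showed that nonlinear policies can beat linear ones in a Gaussian control problem. Our linear lower bound is a finite counterpart that concerns exact feasibility.

Succinct team problems correspond to dependency-quantified formulas, which are NEXP-complete [Peterson and Reif, 1979]. When the universal variables range freely, their Horn fragment is polynomial [Bubeck and Kleine Büning, 2006]. Here the universal variables are correlated by constraints, and the Horn case becomes EXP-complete. Quantified constraint satisfaction with free universal variables has an irregular landscape [Zhuk and Martin, 2022], with a gap between $\Pi_2^P$ and PSPACE [Zhuk, 2024]. When every observer sees everything, our problem is containment of primitive positive formulas. Bova, Chen, and Valeriote [2013] analyze that problem by polymorphisms, and we follow them in deriving hardness from a failure of congruence modularity.

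Our tree criterion adapts an absorption argument of Barto, Kozik, and Willard [2012], also used by Kozik [2016]. Kazda [2018] uses Hagemann–Mitschke operations to simplify path instances. Joins of observation partitions express common knowledge [Aumann, 1976]. In the linear case, encoding rewrite rules by binomials goes back to Mayr and Meyer [1982]. Austin [2013] studies the solutions of linear equations among functions with prescribed periods. The step we add is to enforce binomial differential equations using only such periods.

## 3 Decentralized Explanation over a Constraint Language

### 3.1 Contexts, policies, and obstructions

Throughout, $A$ is a finite set with $|A|\ge2$, and $\Gamma$ is a finite set of relations on $A$ that contains equality and every singleton $\{a\}$. A *formula* is primitive positive: a conjunction of $\Gamma$-atoms with some variables existentially quantified. We identify a formula with the relation it defines, and call such relations *definable*. Satisfiability of formulas is the problem $\mathrm{CSP}(\Gamma)$. All implicit constants may depend on $\Gamma$.

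**Definition 1 (Instance and scheme).** An instance is $(X,Y,C,V)$, where $X$ and $Y$ are disjoint nonempty sets of source and decision variables, and $C\subseteq A^X$ and $V\subseteq A^{X\cup Y}$ are given by formulas. Members of $C$ are *contexts*. A *scheme* assigns a set $O_y\subseteq X$ to each $y\in Y$. For contexts $c,d$, write $c\equiv_y d$ if they agree on $O_y$.

**Definition 2 (Policy and obstruction).** A *policy* on $D\subseteq C$ is a map $\pi:D\to A^Y$ such that $\pi(c)(y)=\pi(d)(y)$ whenever $c\equiv_y d$. It is *valid* if $(c,\pi(c))\in V$ for all $c\in D$. A set $D$ with no valid policy is an *obstruction*. The scheme is *sufficient* if $C$ is not an obstruction.

Decision variables play the role of hypotheses. The quantified variables of $V$ play the role of derived atoms and may depend on the whole context. Over the language of ternary Boolean clauses, the case in which all $O_y$ coincide contains Yang's model.

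**Sufficiency** asks whether a given scheme is sufficient. **Observation Selection** also receives a budget $q$ and asks whether some $K\subseteq X$ with $|K|\le q$ makes $(O_y\cap K)_{y\in Y}$ sufficient.

**Example 1 (Two alarms).** Let $C$ require $a\le x\le b$ and $a\le x'\le b$ over $\{0,1\}$, and let $V$ require $a\le y\le y'\le b$. Put $O_y=\{x\}$ and $O_{y'}=\{x'\}$. Write contexts in the order $a,x,x',b$. Then $y=1$ at $1111$, hence at $0101$. So $y'=1$ at $0101$, hence at $0000$, where this is invalid. These three contexts form an obstruction.

### 3.2 Polymorphisms and the classification

A *polymorphism* is an operation on $A$ that preserves every relation of $\Gamma$ when applied coordinatewise. Since $\Gamma$ contains the singletons, all polymorphisms are idempotent. An operation $t$ of arity at least two is a *weak near-unanimity* (WNU) operation if

$$t(y,x,\dots,x)=t(x,y,x,\dots,x)=\dots=t(x,\dots,x,y).$$

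It is a *near-unanimity* (NU) operation if its arity is at least three and this common value is $x$. A *Hagemann–Mitschke* (HM) chain consists of ternary operations $p_1,\dots,p_m$ with

$$x=p_1(x,y,y),\qquad p_i(x,x,y)=p_{i+1}(x,y,y),\qquad p_m(x,x,y)=y.$$

**Theorem 1 (Classification).** Let $\Gamma$ be a finite language on a finite domain of size at least two, containing equality and all singletons.

(a) If $\Gamma$ has an NU polymorphism of arity $k+1$, every insufficient scheme has an obstruction with $O(|X|^k|Y|^2)$ contexts. If $\Gamma$ has no NU polymorphism, then for every $n$ some instance of size polynomial in $n$ has an insufficient scheme whose obstructions all have at least $2^n$ contexts.

(b) Under polynomial-time many-one reductions, the two problems have the following complexity.

| Class | Polymorphisms | Sufficiency | Observation Selection |
|---|---|---|---|
| I | NU and an HM chain | in P | NP-complete |
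| II | NU, no HM chain | coNP-complete | $\Sigma_2^P$-complete |
| III | WNU, no NU | PSPACE-hard, in EXP | PSPACE-hard, in EXP |
| IV | no WNU | NEXP-complete | NEXP-complete |

The proof occupies Sections 4 and 5. It uses the following published results, and a few more that are stated in Section 5.1.

- **(F1)** A relation is definable exactly when all polymorphisms preserve it [Geiger, 1968].
- **(F2)** If $\Gamma$ has a WNU polymorphism, $\mathrm{CSP}(\Gamma)$ is in P [Bulatov, 2017; Zhuk, 2020].
- **(F3)** If a $(k+1)$-ary NU operation preserves $R$ and $r\notin R$, then on some set of at most $k$ coordinates, $r$ agrees with no member of $R$ [Baker and Pixley, 1975].
- **(F4)** Let an idempotent operation $t$ on a nonempty finite set $Q$ preserve relations $R\subseteq\widehat R\subseteq Q^n$. Suppose that $R$ projects onto $Q$ in each coordinate, that $\widehat R$ contains all constant tuples, and that $t$ returns a member of $R$ whenever one argument is in $\widehat R$ and the others are in $R$. Then $R$ contains a constant tuple [Barto et al., 2012, Theorem 6; Kozik, 2016, Proposition 4.4].

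**Lemma 1 (Expansion).** Both problems are in NEXP. They are in EXP if $\Gamma$ has a WNU polymorphism, and in PSPACE if $\mathrm{CSP}(\Gamma)$ is decidable in polylogarithmic space.

*Proof.* A *cell* is a pair $(y,Z)$ with $Z$ a class of $\equiv_y$. For $D\subseteq C$, take one copy of $V$ for each $c\in D$. Fix its source variables to $c$, and replace each $y$ by a variable naming the cell $(y,Z)$ with $c\in Z$. This *expansion* is satisfiable exactly when $D$ has a valid policy. For $D=C$ it has exponential size, and each of its symbols is computable in polynomial space. Apply the relevant algorithm for $\mathrm{CSP}(\Gamma)$. For selection, also guess or enumerate $K$. ∎

## 4 Small Obstructions under Near-Unanimity

In this section, $t$ is an NU polymorphism of arity $k+1$. We assume that $C$ and $V$ are nonempty, since the other cases are trivial and recognizable by (F2).

### 4.1 From failed policies to trees

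A *context tree* is a finite tree with a context $c_u$ at each node $u$ and a label from $Y$ on each edge, such that $c_u\equiv_y c_v$ whenever the edge $uv$ has label $y$. A *filling* chooses $s_u\in V$ at every node so that $s_u(y)=s_v(y)$ on every such edge. A *realization* is a filling with $s_u|_X=c_u$ for all $u$.

**Lemma 2 (Tree criterion).** If every context tree has a realization, the scheme is sufficient.

*Proof.* Let $w$ assign values to some cells. A $w$-realization is a realization with $s_u(y)=w(y,Z)$ whenever $c_u\in Z$ and $w(y,Z)$ is defined. Call $w$ *good* if every context tree has a $w$-realization. The empty assignment is good. A good total assignment is a valid policy, as one-node trees show. It therefore suffices to extend a good $w$ to one more cell $(y,Z)$.

Let $Q$ contain the values $a$ such that every rooted context tree with root context in $Z$ has a $w$-realization giving $y$ the value $a$ at the root. For each $a\notin Q$, choose a rooted tree that excludes $a$. Attach their roots by $y$-edges to a new root with context in $Z$. In the resulting tree $T^*$, the possible root values of $y$ are exactly $Q$. Thus $Q$ is definable, and it is nonempty because $w$ is good.

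Suppose no extension is good. For each $a\in A$, choose a tree $T_a$ witnessing that the value $a$ fails. Let $T$ be their disjoint union, and let $u_1,\dots,u_n$ be its nodes with contexts in $Z$. Let $R$ consist of the tuples $(s_{u_1}(y),\dots,s_{u_n}(y))\in Q^n$ that arise from $w$-realizations of $T$. Define $\widehat R\subseteq Q^n$ in the same way from all fillings. Both relations are definable. We check the three hypotheses of (F4).

First, attach a copy of $T^*$ to every $u_j$ by a $y$-edge. By the definition of $Q$, the component of $u_i$ has a $w$-realization with any prescribed value in $Q$ at $u_i$. The other components have $w$-realizations because $w$ is good. So $R$ projects onto $Q$ in each coordinate.

Second, each $a\in Q$ equals $s(y)$ for some $s\in V$. Placing $s$ at every node is a filling, so $\widehat R$ contains all constant tuples.

Third, apply $t$ nodewise to $k+1$ fillings, all but one of which are $w$-realizations. The result is a filling, and near-unanimity restores every prescribed value.

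By (F4), $R$ contains some $(a,\dots,a)$. This contradicts the choice of $T_a$. ∎

### 4.2 Common knowledge and short refutations

An *event* is a set $[y,B]=\{s\in V:s(y)\in B\}$ with $y\in Y$ and $B\subseteq A$. For an event $e$, let $Y_e$ contain every $y$ such that $e=[y,B]$ for some $B$. Let $\theta_e$ be the least equivalence relation on $C$ that contains $\equiv_y$ for all $y\in Y_e$. Put $\ell=(2|X||A|+1)^k$.

**Lemma 3 (Short chains).** Any two $\theta_e$-related contexts are joined by at most $\ell|Y|$ steps of the form $\equiv_y$ with $y\in Y_e$. A formula for $\theta_e$ is computable from $Y_e$ in polynomial time.

*Proof.* Let $\rho$ be the composition of the relations $\equiv_y$, $y\in Y_e$, in a fixed order. Its powers form an increasing sequence of definable relations of arity $2|X|$, with union $\theta_e$. By (F3), every strict increase adds a tuple to a projection on at most $k$ coordinates. This happens at most $\ell$ times, and the sequence is constant after its first repetition. Hence $\theta_e=\rho^\ell$. ∎

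**Definition 3 (Refutation).** A refutation is a rooted tree in which each node $u$ carries a context $c_u$, an event $e_u$, and a set of *pins* $X_u\subseteq X$, such that:

- **(R1)** if $s\in V$ agrees with $c_u$ on $X_u$ and lies in $e_v$ for every child $v$ of $u$, then $s\in e_u$;
- **(R2)** $c_v\mathrel{\theta_{e_v}}c_u$ for every child $v$ of $u$;
- **(R3)** the event at the root is empty.

Let $h$ be the largest number of events in a chain under strict inclusion. Clearly $h\le2^{|A|}|Y|$.

**Lemma 4 (Short refutations).** A refutation with $m$ nodes yields an obstruction with at most $m\ell|Y|$ contexts. Every insufficient scheme has a refutation with at most $2kh$ nodes and at most $k$ pins in total.

*Proof.* Let $D$ contain the contexts of a refutation and the chains supplied by Lemma 3 for (R2). Suppose $\pi$ is valid on $D$. A step $c\equiv_y d$ with $y\in Y_e$ preserves the truth of $(c,\pi(c))\in e$, since membership in $e$ depends only on the value of $y$. Induction from the leaves therefore gives $(c_u,\pi(c_u))\in e_u$ at every node, contradicting (R3).

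Now let the scheme be insufficient. By Lemma 2, some context tree has no realization. The tuples $(s_u|_X)_u$ of its fillings form a nonempty definable relation that omits $(c_u)_u$. By (F3), there are between one and $k$ pairs $(u,x)$ such that no filling has $s_u(x)=c_u(x)$ for all of them. Make these the pins, and root the tree at a pinned node. Repeatedly delete unpinned leaves. This creates no filling that respects the pins, because a deleted leaf could copy its neighbor's tuple.

For a nonroot node $v$ whose parent edge has label $y$, put $e_v=[y,B]$. Here $B$ is the set of values $s_v(y)$ in the fillings of the subtree at $v$ that respect its pins. Give the root the empty event. Then (R1)–(R3) hold.

Call a node *plain* if it has no pins and exactly one child. All leaves are pinned, so fewer than $2k$ nodes are not plain. If $u$ is plain with child $v$, then $e_v\subseteq e_u$ by (R1). If equality holds, delete $u$ and attach $v$ to its parent. Transitivity of $\theta_{e_v}$ preserves (R2). After all such deletions, each nonplain node and the consecutive plain nodes above it carry strictly increasing events. At most $2kh$ nodes remain. ∎

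### 4.3 When refutations have constant size

**Lemma 5 (Bounded height).** If $\Gamma$ has an HM chain, then $h\le3^{|A|}$.

*Proof.* Write each event as $[y,B]$ with $B\subseteq A_y$, where $A_y$ is the projection of $V$ to $y$. A longer chain would contain $[y,B]\subsetneq[y',B]$ with $A_y=A_{y'}$. View the projection $R$ of $V$ to $(y,y')$ as a digraph on $A_y$. It has no sources or sinks. The inclusion says that no edge leaves $B$, and its strictness says that some edge enters $B$.

Extend that edge backward and forward until it reaches cycles. This gives a walk from a vertex $a\notin B$ on a cycle to a vertex $b\in B$ on a cycle. Move $b$ along its cycle until the length $m$ of the walk is a multiple of both cycle lengths. The definable relation $R^m$ then contains $(a,a)$, $(a,b)$, and $(b,b)$. It therefore contains all pairs $(p_i(a,a,b),p_i(a,b,b))$. By the HM identities, these form a walk from $b$ to $a$. That walk leaves $B$, a contradiction. ∎

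**Theorem 2 (Upper bounds).** If $\Gamma$ has an NU polymorphism of arity $k+1$, every insufficient scheme has an obstruction of size $O(|X|^k|Y|^2)$, and Sufficiency is in coNP. If $\Gamma$ also has an HM chain, Sufficiency is in P.

*Proof.* Lemma 4 gives the size bound. To certify insufficiency, guess such a set $D$. By (F2), we can check in polynomial time that $D\subseteq C$ and that its expansion is unsatisfiable.

With an HM chain, Lemmas 4 and 5 give refutations of constant size. Enumerate the tree, its events, its pins, and the values at the pins. There are polynomially many choices. Conditions (R1) and (R3) depend only on these data. They can be checked, and the sets $Y_e$ computed, by testing satisfiability of $V$ with boundedly many variables fixed. By Lemma 3, the existence of contexts that have the chosen values and satisfy (R2) is an instance of $\mathrm{CSP}(\Gamma)$ of polynomial size. ∎

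## 5 Computational Hardness and Large Obstructions

### 5.1 Interpretations and three sources of hardness

The language $\Gamma$ *interprets* a language on $B$ in dimension $d$ if there are a definable $S\subseteq A^d$ and a surjection $\iota:S\to B$ under which all its relations, including equality and singletons, have definable preimages. A language with two sorts uses one surjection for each sort.

**Lemma 6 (Transfer).** Instances over an interpreted language translate in polynomial time into instances over $\Gamma$. The translation preserves sufficiency and insufficiency, and does not decrease the least obstruction size. In dimension one it also preserves the answer to Observation Selection.

*Proof.* Replace each variable by a tuple ranging over $S$, also inside observation sets, and replace each atom by its preimage. Fix a right inverse $\sigma$ of $\iota$. If $\pi$ is valid on $\iota(D)$, then $\sigma\circ\pi\circ\iota$ is valid on $D$. If $\pi'$ is valid for the translation, then $\iota\circ\pi'\circ\sigma$ is valid for the original. In dimension one the source variables are unchanged, so this applies to every $K$. ∎

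A *switch* has a finite control sort with a nonempty proper subset of values called *on*, a finite data sort with distinct elements $0,1$, and the ternary relation "if $s$ is on, then $b=b'$."

Let $\mathcal V$ be the variety generated by the algebra of polymorphisms of $\Gamma$. It is idempotent. Its finitely generated members are finite, and each is a quotient of a subalgebra of a finite power of that algebra. By (F1), $\Gamma$ interprets any relations compatible with finite members of $\mathcal V$.

**Lemma 7 (Sources of hardness).**

(a) Without an HM chain, $\Gamma$ interprets $(\{0,1\},\le)$ in dimension one.

(b) If $\mathcal V$ is not congruence modular, $\Gamma$ interprets a switch.

(c) Without an NU polymorphism, $\Gamma$ interprets a switch or $(\mathbb F_p^d,\ u+v=w)$ for some prime $p$ and $d\ge1$.

*Proof.* (a) In the free algebra on $x,y$, the pairs $(p(x,x,y),p(x,y,y))$ over all ternary terms $p$ form a reflexive compatible relation containing $(x,y)$. A walk from $y$ to $x$ would be an HM chain. So the transitive closure is a nonsymmetric preorder. Factor by its symmetric part and choose a covering pair $a<b$. By idempotence, the interval $\{a,b\}$ is a subalgebra. This gives an interpretation $\iota:S\to\{0,1\}$ of $\le$. If $\iota$ depends only on the first coordinate, project to that coordinate. Otherwise fix the first coordinate to a value on which $\iota$ is nonconstant, drop it, and repeat.

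(b) We use a theorem of Opršal [2018, Section 4], which builds on McGarry [2009]. An idempotent variety that is not congruence modular contains a product algebra $S\times B$, with $|B|\ge2$ and $\varnothing\ne U\subsetneq S$, on which

$$\{((s,b),(s,b')):s\in U\text{ or }b=b'\}$$

is a congruence. Call the values outside $U$ on. Restrict $S$ to the subalgebra generated by one value in $U$ and one outside it. Restrict $B$ to a subalgebra generated by two distinct elements. This gives a finite switch.

(c) A finite language whose variety is congruence distributive has an NU polymorphism [Barto, 2013]. By (b), we may therefore assume that $\mathcal V$ is congruence modular but not distributive. The congruence lattice of its free algebra on three generators then contains the diamond $M_3$. In a modular variety, the top of such a diamond is abelian over its bottom, and the operations act affinely on the blocks of an abelian congruence [Freese and McKenzie, 1987]. By idempotence, a nontrivial block is a subalgebra. It is thus a finite abelian group whose operations preserve $u+v=w$. For a prime $p$ dividing its order, take the subalgebra $\{u:pu=0\}$. ∎

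### 5.2 Implications

**Proposition 1 (Implications).** Over $(\{0,1\},\le)$, Sufficiency is coNP-hard and Observation Selection is $\Sigma_2^P$-hard.

*Proof.* Let $\varphi$ be a CNF with clauses $1,\dots,m$ and variables $z_1,\dots,z_n$. Let $I_i\subseteq\{0,1\}$ be nonempty sets of permitted values. The sources are $a$, $b$, and variables $x_{j,i}$, and $C$ requires

$$a\le x_{j,1}\le\dots\le x_{j,n}\le b\qquad(1\le j\le m).$$

For $\varepsilon\in I_i$, the decision $y_{i,\varepsilon}$ observes $x_{j,i}$ for every clause $j$ that is not satisfied by setting $z_i=\varepsilon$. The formula $V$ requires $a\le y_{1,\varepsilon}$, $y_{i,\varepsilon}\le y_{i+1,\varepsilon'}$, and $y_{n,\varepsilon}\le b$ for all permitted values. We claim that the scheme is sufficient exactly when no permitted assignment satisfies $\varphi$. Write $J(\varepsilon_1,\dots,\varepsilon_i)$ for the set of clauses not yet satisfied by a prefix.

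Suppose a permitted assignment $\varepsilon_1,\dots,\varepsilon_n$ satisfies $\varphi$. Let $c_0$ be the all-one context. For $i\ge1$, let $c_i$ be the least context with $x_{j,i}=1$ for all $j\in J(\varepsilon_1,\dots,\varepsilon_i)$. The decision $y_{i,\varepsilon_i}$ cannot distinguish $c_{i-1}$ from $c_i$. By induction, a valid policy sets it to $1$ at both. But $c_n$ is the all-zero context, so $y_{n,\varepsilon_n}\le b$ fails.

Suppose no permitted assignment satisfies $\varphi$. Set $y_{i,\varepsilon}=1$ exactly when, for some permitted prefix of length $i$ ending in $\varepsilon$, we have $x_{j,i}=1$ for all $j$ in its set $J$. This uses only observed variables. If $a=1$, all decisions are $1$. Extending a prefix shrinks $J$, so $y_{i,\varepsilon}\le y_{i+1,\varepsilon'}$. For a full assignment $J$ is nonempty, so $y_{n,\varepsilon}\le b$. This proves the claim and coNP-hardness.

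For selection, we adapt Yang's use of paired sensors. We reduce from the $\Sigma_2^P$-complete question whether some values of $z_1,\dots,z_r$ make $\varphi$ unsatisfiable. Permit both values everywhere. Replace $x_{j,i}$ by two equal copies $x^0_{j,i},x^1_{j,i}$, and let $y_{i,\varepsilon}$ read the copies with superscript $\varepsilon$. For $i\le r$, merge $y_{i,0}$ and $y_{i,1}$ into one decision that observes the union of their sets.

An extra decision $w$ with $a\le w\le b$, observing only $x$-variables, can be made exactly when one of them is selected. Add one for each single variable $x^\varepsilon_{j,i}$ with $i>r$, and one for each pair $\{x^0_{j,i},x^1_{j',i}\}$ with $i\le r$. Set $q=mr+2m(n-r)$. Every vertex cover of a complete bipartite graph contains a whole side. So the selections within budget that serve all extra decisions consist of all copies for $i>r$ and exactly one side $\varepsilon_i$ for each $i\le r$. Apply the claim with $I_i=\{\varepsilon_i\}$ for $i\le r$. ∎

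### 5.3 Switches

Let $\Delta$ be a finite set of nonempty relations on the data sort of a switch. A *succinct instance* of $\mathrm{CSP}(\Delta)$ has variables $z_u$ for $u\in\{0,1\}^n$. For each $R\in\Delta$, a circuit decides from $u_1,u_2,\dots$ whether $R(z_{u_1},z_{u_2},\dots)$ is a constraint.

**Proposition 2 (Switches).** Succinct $\mathrm{CSP}(\Delta)$ reduces to Sufficiency over the switch together with $\Delta$. Over a switch alone, Sufficiency is PSPACE-hard, and there are insufficient instances of size polynomial in $n$ whose obstructions all have more than $2^n/3$ contexts.

*Proof.* Let $\Phi$ be built from statements "$s$ is on" by conjunction and disjunction. Then $\Phi\Rightarrow b=b'$ has a defining formula of linear size. For $\Phi_1\vee\Phi_2$, conjoin the two formulas. For $\Phi_1\wedge\Phi_2$, use

$$\exists b''\,[(\Phi_1\Rightarrow b=b'')\wedge(\Phi_2\Rightarrow b''=b')].$$

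A *wire* is a pair $s^0,s^1$ of source variables. The formula $C$ says that if both are on, then $0=1$. The wire carries $\varepsilon$ if $s^\varepsilon$ is on, and it is blank if neither is on. Let $r$ bound the arities in $\Delta$. Use $r$ address blocks of $n$ wires each, and one wire for each gate of each circuit. The decision $y_i$ observes block $i$.

The formula $V$ requires $y_1=y_i$ whenever blocks $1$ and $i$ carry the same complete address. For each $R\in\Delta$, it also requires

$$\exists b_1,b_2,\dots\ \Big[R(b_1,b_2,\dots)\wedge\bigwedge_i(\Phi_R\Rightarrow y_i=b_i)\Big].$$

Here $\Phi_R$ says that the relevant address and gate wires carry a complete accepting computation of the circuit for $R$. All these premises are monotone formulas of polynomial size.

A solution gives a valid policy: output $z_u$ on address $u$, and $0$ on an incomplete address. Conversely, encode bits using one fixed on value and one fixed other value. A valid policy then gives $r$ functions of the address. They coincide by the first requirement and form a solution by the second.

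Now take $\Delta=\{=,\{0\},\{1\}\}$. Equate each configuration of a deterministic polynomial-space machine with its successor. Set the initial configuration to $1$ and the accepting ones, which halt, to $0$. This is satisfiable exactly when the machine does not accept, which proves PSPACE-hardness.

Finally, take the chain $0=z_0=z_1=\dots=z_{2^n-1}=1$. Every proper subset of its constraints is satisfiable, and a context activates at most one constraint for each of the three relations. If $|D|\le2^n/3$, a solution of the activated constraints gives a valid policy on $D$. ∎

### 5.4 Linear equations

Linear equations cannot express a switch, so they need a different argument. Fix a prime $p$. For a finite $\mathbb F_p$-vector space $G$, let $\mathrm{Fun}(G)$ be the space of all functions $G\to\mathbb F_p$. A vector $g$ is a *period* of $f$ if $f(x+g)=f(x)$ for all $x$. A function has every vector of a subspace $P$ as a period exactly when it is determined by the linear forms that vanish on $P$. Prescribing periods is therefore the same as prescribing linear observations.

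A linear operator $T$ on $\mathrm{Fun}(G)$ *preserves periods* if every period of $f$ is a period of $Tf$, for all $f$. The substitutions $f(x)\mapsto f(\lambda x+w)$, with $\lambda\in\mathbb F_p$, are examples. On functions that ignore enough coordinates, they span all examples.

**Lemma 8 (Rigidity).** Let $G_0=\mathbb F_p^a$ and $G=G_0\times\mathbb F_p^b$, where $b=p^{2a+2}$. Regard $\mathrm{Fun}(G_0)$ as the functions on $G$ that ignore the second factor. If $T$ preserves periods on $\mathrm{Fun}(G)$, there are scalars $\alpha(w,\lambda)$ such that

$$Tf(x)=\sum_{w\in G_0}\sum_{\lambda\in\mathbb F_p}\alpha(w,\lambda)\,f(\lambda x+w)\qquad\text{for all }f\in\mathrm{Fun}(G_0).$$

*Proof.* Write points of $G$ as $(x,v)$. Since $T$ preserves periods, it maps $\mathrm{Fun}(G_0)$ into itself. For $f$ in a basis of $\mathrm{Fun}(G_0)$, a point $x\in G_0$, and $1\le j<p$, consider

$$\xi\longmapsto T\big((\xi\cdot v)^jf\big)(x,0),\qquad\xi\in\mathbb F_p^b.$$

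By linearity of $T$, this is a homogeneous polynomial of degree $j$ in $\xi$, possibly zero. The degrees of all these polynomials sum to less than $b$. By the Chevalley–Warning theorem, they have a common zero $\xi\ne0$. Choose $v_1$ with $\xi\cdot v_1=1$.

For a function $g$ on $G_0\times\mathbb F_p$, put $\hat g(x,v)=g(x,\xi\cdot v)$. Expand $g$ in the powers $0,\dots,p-1$ of its last argument. By the choice of $\xi$, the positive powers contribute nothing to $T\hat g(x,0)$. Hence

$$T\hat g(x,0)=T\big(g(\cdot,0)\big)(x).\tag{1}$$

The map $g\mapsto T\hat g(0,v_1)$ is a linear functional. So there are scalars, independent of $g$, with

$$T\hat g(0,v_1)=\sum_{w,\lambda}\alpha(w,\lambda)\,g(w,\lambda).\tag{2}$$

Given $f$ and $x$, take $g(w,\lambda)=f(\lambda x+w)$. Then $(-x,v_1)$ is a period of $\hat g$, and hence of $T\hat g$. So the left sides of (1) and (2) are equal. Their right sides are the two sides of the claimed identity. ∎

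**Lemma 9 (Enforcing a function space).** Let $J\subseteq\mathrm{Fun}(G_0)$ be a subspace closed under all substitutions $x\mapsto\lambda x+w$. There is a finite homogeneous linear system in unknown functions on $G$, each with prescribed periods, in whose solutions one distinguished unknown $f$ ranges exactly over $J$.

*Proof.* Let $f_1,\dots,f_r$ span $J$. For each $i\le r$ and each $\phi\in\mathrm{Fun}(G)$, introduce an unknown $g_{i,\phi}$ that must have all periods of $\phi$. Impose

$$g_{i,\phi}+g_{i,\psi}=g_{i,\phi+\psi},\qquad f=\sum_i g_{i,f_i}.$$

In a solution, each map $T_i:\phi\mapsto g_{i,\phi}$ is additive, hence $\mathbb F_p$-linear, and it preserves periods. By Lemma 8, $f=\sum_iT_if_i\in J$. Conversely, if $f=\sum_i\beta_if_i$, take $g_{i,\phi}=\beta_i\phi$. ∎

Identify functions on $\mathbb F_p^n$ with polynomials of degree less than $p$ in each variable. For a monomial $m$, let $\partial^m$ be the corresponding product of formal partial derivatives. Substituting $\lambda x+w$ keeps all individual degrees below $p$, and

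$$\partial^m\big(f(\lambda x+w)\big)=\lambda^{\deg m}\,(\partial^mf)(\lambda x+w).$$

Hence Lemma 9 applies to the kernel of $\partial^m-\partial^{m'}$ whenever $m$ and $m'$ have positive degrees that are congruent modulo $p-1$.

**Theorem 3 (Linear specifications).** Fix a prime $p$, and let $\Gamma$ consist of $u+v=w$, equality, and the singletons over $\mathbb F_p$.

(a) Sufficiency and Observation Selection are PSPACE-complete.

(b) There are sufficient instances of size polynomial in $n$ in which every valid policy has a component of degree at least $n$.

(c) There are insufficient instances of size polynomial in $n$ whose obstructions all have at least $2^n$ contexts.

The lower bounds use only the relation $u+v=w$.

*Proof.* Linear systems over $\mathbb F_p$ are solvable in NC [Mulmuley, 1987], and hence in polylogarithmic space. Lemma 1 gives membership in PSPACE.

*Rewriting.* Fix a deterministic one-tape machine that moves its head in every step and halts on acceptance. Pad its tape to $L=1+r(p-1)$ cells, with $r\ge1$ and the head initially on cell $1$. Introduce a variable $t_{j,\sigma}$ for each cell $j$ and each possible content $\sigma$. It is a *plain* variable if $\sigma$ is a tape symbol, and a *head* variable if $\sigma$ also includes a control state. A configuration is a product of one variable per cell, exactly one of which is a head variable. Transitions become rules

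$$t_{j,\sigma}\,t_{j+1,\tau}\to t_{j,\sigma'}\,t_{j+1,\tau'},$$

with one head variable on each side.

Add fresh variables $s_0,\dots,s_{r-1}$, and let $s_r$ denote the initial head variable. Split cells $2,\dots,L$ into $r$ blocks of size $p-1$, and let $P_i$ be the product of the initial variables of block $i$. Add the rules $s_{i-1}\to s_iP_i$ for $1\le i\le r$. They rewrite $s_0$ into the initial configuration. The two sides of every rule have degrees $2,2$ or $1,p$.

A *stage* is either a configuration or a product of some $s_i$, $i<r$, with one plain variable for each cell of blocks $1,\dots,i$. Stages are squarefree and have three properties:

- For a rule $m\to m'$ and a monomial $N$, the product $mN$ is a stage exactly when $m'N$ is.
- At most one rule applies to a stage, and none applies to an accepting configuration.
- The only stage divisible by $s_0$ is $s_0$.

Call all variables introduced so far *main* variables. Consider the following conditions on a function $F$ of them:

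$$\partial^{s_0}F=1,\qquad\partial^{t}F=0\ \text{ for accepting head variables }t,\qquad\partial^mF=\partial^{m'}F\ \text{ for rules }m\to m'.\tag{3}$$

If (3) holds, then $\partial^{mN}F=\partial^{m'N}F$ for every rule and every $N$. Thus $\partial^MF=1$ for every stage $M$ on the run from $s_0$. This is impossible for an accepting $M$, so the machine does not accept.

For the converse, let $F_Z$ denote the sum of a set $Z$ of stages. Since stages are squarefree,

$$(\partial^m-\partial^{m'})F_Z=\sum_N\big([mN\in Z]-[m'N\in Z]\big)N,\qquad\partial^{s_0}F_Z=[s_0\in Z],\tag{4}$$

where brackets denote truth values. If the machine does not accept, let $Z$ contain the stages whose runs never accept. By (4), $F_Z$ satisfies (3).

*The instance.* The main variables are unconstrained sources. A decision $F$ observes all of them except the accepting head variables. A decision $F'$ observes all of them except $s_0$, and $V$ requires $F=s_0+F'$. This expresses the first two conditions of (3).

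For a rule $m\to m'$, let $I$ be the set of its variables, so that $|I|\le\max(4,p+1)$. A *slice* fixes all main variables outside $I$. The equation for the rule holds exactly when the restriction of $F$ to every slice lies in the kernel $J$ of $\partial^m-\partial^{m'}$ on $\mathrm{Fun}(\mathbb F_p^I)$. Take the system of Lemma 9 for this $J$, and add:

- $b$ unconstrained sources $v$;
- one source for each linear form in $I$ and $v$, which $C$ sets equal to that form;
- one decision for each $g_{i,\phi}$, observing the forms that vanish on the periods of $\phi$ and all main variables outside $I$;
- the equations of the system, as part of $V$, with $F$ in place of $f$.

The new decisions may behave independently on different slices. By Lemma 9, they can be chosen validly throughout a slice exactly when the restriction of $F$ to that slice lies in $J$. Each rule adds a bounded number of variables and equations, all expressible with $u+v=w$.

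The instance has polynomial size, and the components $F$ of its valid policies are exactly the solutions of (3). A machine for a PSPACE-complete language gives (a), with budget $|X|$ for selection. Every solution of (3) has $\partial^MF=1$ for the initial configuration $M$, so it has degree at least $L$. A machine that never accepts gives (b).

*Obstruction size.* Use a machine with two $n$-bit counters, both initially zero. In each round it increments both modulo $2^n$, and it accepts when the first overflows. Rounds start in a dedicated state with the head on cell $1$, and cells $1,2$ hold fixed markers. The configuration that starts a round with counter values $i,j$ has the form

$$M_{ij}=m\,N\,U_i\,W_j.$$

Here $m\to m'$ is the rule on cells $1,2$ that applies to all these configurations, $U_i$ and $W_j$ encode the counters, and $N$ is fixed. Every $M_{ij}$ leads to acceptance, so none lies on a cycle. The run from $s_0$ visits $M_{ij}$ exactly when $i=j$. In particular, the instance is insufficient.

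Let $Z_{ij}$ be the set of stages whose runs visit $M_{ij}$. It contains no accepting configuration. A stage and its successor agree on membership in $Z_{ij}$, except that $M_{ij}$ belongs to it and its successor does not. By (4), $F_{Z_{ij}}$ satisfies all homogeneous conditions of (3) except the one for $m\to m'$, and

$$(\partial^m-\partial^{m'})F_{Z_{ij}}=NU_iW_j,\qquad\partial^{s_0}F_{Z_{ij}}=[i=j].$$

Let $D$ contain fewer than $2^n$ contexts. Then there is a nonzero vector $(\beta_i)_{0\le i<2^n}$ with $\sum_i\beta_iU_i(c)=0$ for all $c\in D$. Scale it so that $\beta_j=1$ for some $j$, and put $F=\sum_i\beta_iF_{Z_{ij}}$. Then $\partial^{s_0}F=1$, and the only remaining defect is

$$(\partial^m-\partial^{m'})F=NW_j\sum_i\beta_iU_i.$$

This polynomial does not involve cells $1,2$, so it vanishes on every slice of the rule that meets $D$. The other decisions can therefore be chosen validly on $D$, and $D$ is not an obstruction. This proves (c). ∎

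### 5.5 Completing the classification

*Proof of Theorem 1.* First, the instances of Theorem 3 can be read over $\mathbb F_p^d$, where each formula defines the $d$-th power of its original relation. A policy over $\mathbb F_p$ acts coordinatewise over $\mathbb F_p^d$. Conversely, a policy over $\mathbb F_p^d$ gives one over $\mathbb F_p$ if we pad contexts with zeros and read the first coordinate. The coordinates of an obstruction $D$ over $\mathbb F_p^d$ form an obstruction of size at most $d|D|$ over $\mathbb F_p$. Thus hardness persists, and the size bound loses a factor of at most $d$.

With an NU polymorphism, Theorem 2 gives the size bound and the upper bounds for Sufficiency. Guessing $K$ gives the upper bounds for selection. Lemmas 6 and 7(a) and Proposition 1 give the lower bounds in class II.

Selection is NP-hard for every $\Gamma$. Given a Hitting Set instance on $X$, let $C$ make all sources equal. For each set to be hit, add a decision that observes that set and must equal the common value. Since $|A|\ge2$, a selection is sufficient exactly when it hits every set.

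Without an NU polymorphism, Lemmas 6 and 7(c) transfer either Proposition 2 or Theorem 3 to $\Gamma$. This gives PSPACE-hardness and, after increasing $n$ by a constant, the bound $2^n$. Lemma 1 gives the upper bounds in classes III and IV.

Without a WNU polymorphism, $\mathcal V$ contains a two-element algebra whose operations are all projections [Bulatov et al., 2005; Maróti and McKenzie, 2008]. So $\Gamma$ interprets the ternary Boolean clauses together with the switch $s=0\vee b=b'$. Succinct 3-SAT is NEXP-hard [Papadimitriou and Yannakakis, 1986], and Proposition 2 applies. In classes III and IV, the budget $q=|X|$ transfers hardness to selection. ∎

## 6 Structural Fragments, Share Conversion, and Scope

### 6.1 Boolean languages and shared observations

**Corollary 1 (Boolean languages).** Let $A=\{0,1\}$. If $\Gamma$ has an NU polymorphism, Sufficiency is coNP-complete when implication is definable and is in P otherwise. If $\Gamma$ has no NU polymorphism, Sufficiency is PSPACE-complete when $\Gamma$ is affine, EXP-complete when it is Horn or dual Horn, and NEXP-complete otherwise.

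*Proof.* Implication is preserved by no HM chain, so the first claim follows from Lemma 7(a) and Theorem 1. By Post's classification [Post, 1941], a finite Boolean language with constants and no NU polymorphism defines exactly the affine, the Horn, the dual Horn, or all relations. Theorems 3 and 1 cover the first and last cases. Horn clauses define the switch $s=0\vee b=b'$. Succinct Horn satisfiability is EXP-hard, since Horn clauses derive the tableau of a deterministic exponential-time machine. Apply Proposition 2 and Lemma 1, and dualize. ∎

A shared observation has a different boundary. An *edge* operation of arity $k+1\ge3$ returns $x$ whenever its arguments equal $y$ on one of the position sets $\{1,2\},\{1,3\},\{4\},\dots,\{k+1\}$ and equal $x$ elsewhere [Berman et al., 2010].

**Proposition 3 (Shared observation).** Restrict to schemes in which all $O_y$ coincide. If $\Gamma$ has an edge polymorphism of arity $k+1$, every inclusion-minimal obstruction has at most $k$ contexts, and Sufficiency is in P. If $\Gamma$ has no edge polymorphism, least obstruction sizes are unbounded, and Sufficiency is coNP-hard.

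*Proof.* Let $t$ be the edge polymorphism, and let $\{c_1,\dots,c_m\}$ be a minimal obstruction with $m>k$. Its contexts share one report. Choose $s_i\in A^Y$ valid at all of them except $c_i$, and put $s=t(s_1,s_1,s_2,\dots,s_k)$. For $i\le k$, pair the arguments in the $i$-th position set with $c_m$ and the others with $c_i$. For $i>k$, pair all arguments with $c_i$. All these pairs lie in $V$, and applying $t$ gives $(c_i,s)\in V$. So $s$ is valid at every $c_i$, a contradiction.

Sufficiency therefore says that every $k$ contexts with the same report have a common explanation. This is a containment between two formulas, which is decidable in polynomial time given an edge polymorphism [Idziak et al., 2010; see Bova et al., 2013].

If a finite language has no edge polymorphism, $\mathcal V$ is not congruence modular [Barto, 2018], so Lemma 7(b) gives a switch. Let $C$ allow at most one of $s_1,\dots,s_m$ to be on. Let $V$ require $y_0=0$, $y_m=1$, and $y_{i-1}=y_i$ whenever $s_i$ is on. With nothing observed, every obstruction has at least $m$ contexts. For coNP-hardness, let $V$ say that $0=1$ whenever a block of wires carries a satisfying assignment of a given CNF. ∎

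Linear equations have the edge polymorphism $-x+y+z$. Separating the observations thus raises their obstruction size from two to exponential, and their complexity from P to PSPACE-complete.

### 6.2 Conversion between linear sharing schemes

A linear secret-sharing scheme gives each party some linear forms in a secret and a random vector. A *local conversion* consists of one function per party that together map every sharing under one scheme to a sharing of the same secret under another [Cramer et al., 2005]. Ben David et al. [2025] give necessary conditions for convertibility between linear schemes with the same access structure. Here the access structures may differ.

**Corollary 2 (Share conversion).** For each fixed prime $p$, deciding local convertibility between two linear schemes over $\mathbb F_p$ is PSPACE-complete. Some pairs of size polynomial in $n$ are convertible, but only with a local function of degree at least $n$.

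*Proof.* Convertibility is a case of Sufficiency over linear equations. Conversely, in the instances of Theorem 3, regard $s_0$ as the secret and the other unconstrained sources as randomness. The first scheme gives party $y$ the values of $O_y$. The formula $V$ is homogeneous, mentions no source except $s_0$, and is satisfiable for every value of $s_0$. A parametrization of its solutions is thus a second linear scheme, whose secret is $F-F'$. The local conversions are exactly the valid policies. ∎

### 6.3 Interpretation and limits

On domains with more than two elements, we do not determine the exact complexity of every language in class III. Both problems are EXP-complete when such a language interprets Horn clauses. They are PSPACE-complete when its CSP is decidable in polylogarithmic space.

The lower bounds for implications and linear equations use a growing number of observers, and the linear construction has large constants. Theorem 1 bounds the smallest obstruction rather than every inclusion-minimal one. Languages without constants are not covered. Finally, the Horn case of Corollary 1 concerns consistency with Horn clauses. Entailment in Yang's Horn abduction can simulate arbitrary circuits, so it corresponds to class IV.

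## 7 Conclusion

For finite languages with equality and constants, near-unanimity determines whether a failure of decentralized explanation always has a polynomial-size witness. Where it holds, a few source values and short chains of indistinguishable contexts account for every failure. Where it fails, witnesses can be exponentially large and sufficiency is PSPACE-hard, even when the specification is entirely linear. The complexity of linear specifications with a fixed number of observers, and of policies that may fail on a small fraction of contexts, is left open.
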